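\documentclass[aps,prl,onecolumn,notitlepage,10pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}

\newcommand{\En}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\avg}[1]{\langle#1\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\trace}{\operatorname{Tr}}

\begin{document}
\title{Poor local minima of matrix product states are narrow and shallow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The distribution of local minima of matrix product states (MPS) was recently shown to be independent of the orthogonality center. Its concentration near the optimum was obtained, for sums of interactions, only by assuming that all terms share the local minima of the sum. We prove a concentration theorem with no such assumption. Let $J$ bound the interaction across each bond, and suppose that an MPS of bond dimension $D$ exceeds the best energy at bond dimension $\chi<D$ by $\varepsilon$ per site. Then its infidelity to the set of lower-energy MPS is at most $6J\chi/(\varepsilon D)$, and the barrier separating it from that set is at most $2J^2\chi/(\varepsilon D)$. These bounds hold for every system size and local dimension, with or without frustration or a gap. As a consequence, minimizing repeatedly over balls of a fixed radius reaches a near-optimal energy density from every initial state when $D$ is large. We also show that barriers are the same in every canonical form and sequential circuit, and we construct strict poor local minima that determine the worst-case width and depth up to universal constants.
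\end{abstract}
\maketitle

\textit{Introduction.---}Wide neural networks are easier to train than their nonconvex losses suggest. One explanation is that a wide network can give up a few neurons cheaply and use the room to build a better solution, so that barriers shrink with the width~\cite{Freeman,Kuditipudi}. Many quantum circuits behave differently: shallow brickwork circuits, for example, have many local minima far above the optimum~\cite{Anschuetz}.

Matrix product states (MPS) are outputs of sequential circuits, yet they are optimized with great success by the density matrix renormalization group and by the time-dependent variational principle (TDVP)~\cite{White,Schollwock,Haegeman}. Zhang \emph{et al.}~\cite{Zhang} attribute this to local overparametrization. Their main theorem says that the distribution of energies reached by TDVP from random initial states does not depend on the orthogonality center. It does not say where that distribution lies. Concentration near the optimum is argued there by parameter counting for a single term. For a sum of terms it is derived from the hypothesis that each local minimum of the sum is a local minimum of every term, which in its exact form requires a frustration-free Hamiltonian.

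Other work leaves this question open. Furman \emph{et al.}~\cite{Furman} prove that tree tensor networks have no bad valleys for the squared distance to an exactly representable target, a loss that does not cover energy minimization. Borovik \emph{et al.}~\cite{Borovik} compute all critical points of the energy in small cases and note that the quality of the local minima is unknown in general. Guarantees that improve with the rank are known for some matrix problems~\cite{Mei,Ha}, where there is only one rank constraint.

In this work we bound the energy of a local minimum for every Hamiltonian with bounded interaction across each bond. We first show that the connectivity of all sublevel sets is independent of the orthogonality center, so barriers can be studied on physical states. We then prove our main result: a state with a fixed excess energy density has width $O(D^{-1/2})$ and depth $O(D^{-1})$, uniformly in the system size. Poor local minima are therefore absent at any resolution much coarser than $D^{-1/2}$. Finally, we show that they do exist at that resolution.

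\textit{Basic setup.---}Consider an open chain of $N\geq2$ sites with finite local dimensions. States are unit vectors up to a phase. The MPS variety $\V_D$ consists of the states with Schmidt rank at most $D$ at every bond. We write $\En(\psi)=\bra{\psi}H\ket{\psi}$, $E_D=\min_{\V_D}\En$, and $E_0$ for the ground energy.

Let $H=\sum_jH_j$, with constants added so that $H_j\geq0$. A term \emph{crosses} a bond if its support meets both sides. Our only parameter of $H$ is a number $J>0$ such that
\begin{equation}\label{eq:J}
\sum_{j:\,H_j\text{ crosses }b}\|H_j\|\leq J\qquad\text{for every bond }b.
\end{equation}
On-site terms are unrestricted. One can take $J$ independent of $N$ for bounded finite-range interactions, and for two-body power laws with exponent above $2$.

We use the distance $\dist(\psi,\phi)=(1-|\langle\psi|\phi\rangle|^2)^{1/2}$, the sine of the Fubini--Study angle. The \emph{width} and \emph{depth} of $\psi\in\V_D$ are
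\begin{equation}
R(\psi)=\inf\{\dist(\psi,\phi):\phi\in\V_D,\ \En(\phi)<\En(\psi)\},\qquad
\Delta(\psi)=\inf_{\Gamma}\max_{\phi\in\Gamma}\,[\En(\phi)-\En(\psi)].
\end{equation}
Here $\Gamma$ runs over continuous paths in $\V_D$ from $\psi$ to a state of strictly lower energy, and $\inf\emptyset=\infty$. Thus $\psi$ is a local minimum exactly when $R(\psi)>0$. We call it an \emph{$r$-local minimum} if $R(\psi)\geq r$.

\textit{Invariance of energy barriers.---}Let $\mathcal{A}^{[c]}$ be the space of canonical MPS tensors with orthogonality center $c$, or the space of unitary gates of the associated sequential circuit. Let $\Psi:\mathcal{A}^{[c]}\to\V_D$ send the parameters to the state. Low-rank parametrizations can create local minima at rank-deficient points~\cite{Levin,Zhang}. The next theorem shows that $\Psi$ creates no barriers, even at those points.

\begin{theorem}\label{thm:inv}
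For every $H$, every center $c$ and every $E$, the map $\Psi$ induces a bijection between the path components of $\{\En\circ\Psi\leq E\}\subseteq\mathcal{A}^{[c]}$ and those of $\{\En\leq E\}\subseteq\V_D$. In particular, the depth of a parameter point $A$, defined by paths in $\mathcal{A}^{[c]}$, equals $\Delta(\Psi(A))$.
\end{theorem}

\textit{Proof outline.---}The tensors representing a given state can be chosen one at a time from the ends of the chain, and each choice ranges over a connected set. Hence all fibers of $\Psi$ are connected, and compactness gives the claim. Complete proofs of all results are in the Supplemental Material below.

\textit{Width and depth of local minima.---}Our main theorem compares an arbitrary state in $\V_D$ with the best state of a smaller bond dimension.

\begin{theorem}\label{thm:main}
Assume Eq.~\eqref{eq:J}. Let $1\leq\chi<D$ and $\theta=\chi/D$. If $\psi\in\V_D$ has $\varepsilon=(\En(\psi)-E_\chi)/N>0$, then
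\begin{equation}\label{eq:main}
R(\psi)^2\leq\min\Big\{1,\frac{6J\theta}{\varepsilon}\Big\},\qquad
\Delta(\psi)\leq\min\Big\{2J,\ (N-1)J\theta,\ \frac{2J^2\theta}{\varepsilon}\Big\}.
\end{equation}
More precisely:

(a) If $r\in(0,1]$ and $r^2>6J\theta/\varepsilon$, some $\phi\in\V_D$ with $\dist(\psi,\phi)\leq r$ satisfies
\begin{equation}\label{eq:gain}
\En(\psi)-\En(\phi)\geq\tfrac13\min\{J,\varepsilon N\}\,(r^2-6J\theta/\varepsilon).
\end{equation}

(b) For every integer $\ell\geq1$, some path in $\V_D$ leads from $\psi$ to an energy of at most $E_\chi+2J(\lceil N/\ell\rceil-1)$ without exceeding $\En(\psi)+(\ell-1)J\theta$.

(c) Every global minimizer in $\V_D$ is joined to $\psi$ by a path in $\V_D$ that does not exceed $\En(\psi)+2J$.
\end{theorem}

\textit{Proof outline.---}Some block of $O(J/\varepsilon)$ sites holds enough excess energy to pay for detaching it and replacing it by a state of bond dimension $\chi$. To make room for that state, we delete $\chi$ of the $D$ Schmidt terms at random on each internal bond of the block. On average a deletion preserves the reduced states on both sides of the bond. It therefore costs at most $J\theta$ in energy and $\theta$ in fidelity, whatever the Schmidt spectrum and the system size. The truncated and replaced states then span a plane whose states all lie in $\V_D$, and we rotate within that plane. Part (c) follows by moving a single cut along the chain.

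The plan of dropping units to make room for a narrower model comes from Kuditipudi \emph{et al.}~\cite{Kuditipudi}. Random Schmidt truncations were studied for other purposes in Refs.~\cite{Ferris,Harrow}, and cutting a chain into blocks is a standard way to estimate energy densities.

\textit{Concentration of local minimum distribution.---}The width bound controls the energy of all $r$-local minima at once.

\begin{corollary}\label{cor}
Let $D\geq2$ and $0<r\leq1$, and let $\psi$ be an $r$-local minimum in $\V_D$.

(a) For every $1\leq\chi<D$, we have $(\En(\psi)-E_\chi)/N\leq6J\chi/(r^2D)$.

(b) If the local dimensions are at most $d\geq2$, then $(\En(\psi)-E_0)/N\leq2J/\log_dD+6J/(r^2\sqrt D)$.

(c) Suppose in addition that $H$ consists of one nearest-neighbor term $0\leq H_j\leq1$ per bond and has a unique ground state with gap at least $\gamma>0$. Then, for every $a>0$,
\[
(\En(\psi)-E_0)/N\leq C\,(r^2D)^{-1/(1+a)},
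\]
where $C$ depends only on $a$, $d$ and $\gamma$.
\end{corollary}

To connect this with the distribution of Ref.~\cite{Zhang}, consider \emph{descent with step $r$}, in which $\psi_{k+1}$ is any minimizer of $\En$ over $\{\phi\in\V_D:\dist(\psi_k,\phi)\leq r\}$. This is a finite-step counterpart of TDVP, which is steepest descent in the Fubini--Study metric. Every accumulation point of the sequence is an $r$-local minimum. Let $\mathcal{P}_r(E;\Theta)$ be the probability that the limiting energy is at most $E$ when the initial state is drawn from an ensemble $\Theta$. Then
\begin{equation}\label{eq:P}
\mathcal{P}_r(E;\Theta)=1\qquad\text{for all }E\geq E_\chi+\frac{6JN\chi}{r^2D}.
\end{equation}
This holds for every $\Theta$, including random sequential circuits with any center. Moreover, an initial excess $X_0$ over $E_\chi$ falls below $12JN\chi/(r^2D)$ within $O(r^{-2}(X_0/J+\log D))$ steps.

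\textit{Optimality.---}Poor local minima of positive width and depth cannot be excluded, and Eq.~\eqref{eq:main} gives their largest possible size.

\begin{theorem}\label{thm:sharp}
(a) For all $N\geq2$, $1\leq\chi<D$ and $0<\varepsilon\leq J/6$, there is a nearest-neighbor Hamiltonian satisfying Eq.~\eqref{eq:J} with $E_\chi=E_0$ and a strict local minimum $\psi\in\V_D$ of energy $E_0+\varepsilon N$, such that $R(\psi)^2$ and $\Delta(\psi)$ are at least $1/288$ of their bounds in Eq.~\eqref{eq:main}.

(b) Let $n\geq10$ and $D=2^{n+1}$, and let $N$ be a multiple of $3n$. There is a nearest-neighbor Hamiltonian with local dimension $12$ and $J=11$ that has a strict local minimum $\psi\in\V_D$ with
\[
\En(\psi)-E_1\geq\frac N6,\qquad R(\psi)^2\geq\frac1{16D},\qquad\Delta(\psi)\geq\frac{1}{10368\,D\,(\log_2D)^5}.
\]
\end{theorem}

\textit{Proof outline.---}In both examples a false vacuum uses the whole bond dimension, with a nearly flat Schmidt spectrum. A droplet of lower energy can form only after some Schmidt terms are given up. Part (a) stores the entanglement in sites whose dimension grows with $D$. Part (b) stores it in registers of $n$ qubits that are tested by a moving clock.

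Thus the scale $D^{-1/2}$ is optimal even at fixed local dimension, and there the depth $D^{-1}$ is optimal up to a power of $\log D$.

\textit{Discussion.---}These results give a quantitative form to the local overparametrization proposed in Ref.~\cite{Zhang}. The relevant ratio is $\chi/D$, the fraction of a bond needed to carry a good local solution. Parts (a) and (b) of Theorem~\ref{thm:main} also hold for tree tensor networks of maximal degree $z$, with $\theta$ replaced by $(z-1)\theta$. Our statements concern the landscape. We do not bound the cost of minimizing over a ball, and Eq.~\eqref{eq:P} makes no claim about infinitesimal TDVP, which can be trapped by Theorem~\ref{thm:sharp}. Networks with loops remain open, since their bonds do not carry Schmidt decompositions.

\begin{thebibliography}{99}
\bibitem{Freeman} C. D. Freeman and J. Bruna, Topology and geometry of half-rectified network optimization, ICLR (2017).
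\bibitem{Kuditipudi} R. Kuditipudi, X. Wang, H. Lee, Y. Zhang, Z. Li, W. Hu, S. Arora, and R. Ge, Explaining landscape connectivity of low-cost solutions for multilayer nets, arXiv:1906.06247.
\bibitem{Anschuetz} E. R. Anschuetz and B. T. Kiani, Quantum variational algorithms are swamped with traps, Nat. Commun. \textbf{13}, 7760 (2022).
\bibitem{White} S. R. White, Phys. Rev. Lett. \textbf{69}, 2863 (1992).
\bibitem{Schollwock} U. Schollw\"ock, Ann. Phys. \textbf{326}, 96 (2011).
\bibitem{Haegeman} J. Haegeman \emph{et al.}, Phys. Rev. Lett. \textbf{107}, 070601 (2011).
\bibitem{Zhang} H.-K. Zhang, C. Zhu, S. Liu, S.-X. Zhang, and T. Xiang, Absence of poor local minima in matrix product states, arXiv:2606.09988.
\bibitem{Furman} Z. Furman, S. W\"aldchen, Y. Bei, and L. Hodgkinson, Benign loss landscapes can coexist with worst-case hardness, arXiv:2609.13057.
\bibitem{Borovik} V. Borovik, H. Friedman, S. Ho\c{s}ten, and M. Pfeffer, Numerical algebraic geometry for energy computations on tensor train varieties, arXiv:2512.06939.
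\bibitem{Mei} S. Mei, T. Misiakiewicz, A. Montanari, and R. I. Oliveira, Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality, COLT (2017).
\bibitem{Ha} W. Ha, H. Liu, and R. F. Barber, An equivalence between critical points for rank constraints versus low-rank factorizations, arXiv:1812.00404.
\bibitem{Levin} E. Levin, J. Kileel, and N. Boumal, The effect of smooth parametrizations on nonconvex optimization landscapes, arXiv:2207.03512.
\bibitem{Ferris} A. J. Ferris, Unbiased Monte Carlo for the age of tensor networks, arXiv:1507.00767.
\bibitem{Harrow} A. W. Harrow, A. Lowe, and F. Witteveen, Randomized truncation of quantum states, arXiv:2510.08518.
\bibitem{BCR} J. Bochnak, M. Coste, and M.-F. Roy, \emph{Real Algebraic Geometry} (Springer, 1998), Secs.~2.4 and 2.5.
\bibitem{Huang} Y. Huang, Area law in one dimension: Degenerate ground states and Renyi entanglement entropy, arXiv:1403.0327, Theorem 1(a).
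\bibitem{Oseledets} I. V. Oseledets, Tensor-train decomposition, SIAM J. Sci. Comput. \textbf{33}, 2295 (2011), Theorem 2.2.
\bibitem{AHL} D. Aharonov, A. W. Harrow, Z. Landau, D. Nagaj, M. Szegedy, and U. Vazirani, Local tests of global entanglement and a counterexample to the generalized area law, arXiv:1410.0951.
\bibitem{GH} D. Gottesman and M. B. Hastings, Entanglement vs.\ gap for one-dimensional spin systems, New J. Phys. \textbf{12}, 025002 (2010).
\bibitem{Kitaev} A. Yu. Kitaev, A. H. Shen, and M. N. Vyalyi, \emph{Classical and Quantum Computation} (AMS, 2002).
\bibitem{Anshu} A. Anshu, S. Balasubramanian, J. Haferkamp, A. W. Harrow, and X. Tan, Depth-1 expanders on the unitary group and applications, arXiv:2609.01605.
\end{thebibliography}

\clearpage
\begin{center}
\textbf{\large Supplemental Material for\\ ``Poor local minima of matrix product states are narrow and shallow''}
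\end{center}
\setcounter{secnumdepth}{3}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Preliminaries}

\subsection{Schmidt supports}

For a set of sites $T$, let $\Hs_T$ be its Hilbert space and $S_T(\psi)$ the support of the reduced state of $\psi$ on $T$. This is the smallest subspace $S$ with $\psi\in S\otimes\Hs_{T^c}$, and its dimension is the Schmidt rank between $T$ and $T^c$. Two facts follow from this description.
\begin{itemize}
\item[(F1)] If $T'\subseteq T$, then $S_T(\psi)\subseteq S_{T'}(\psi)\otimes\Hs_{T\setminus T'}$.
\item[(F2)] If an operator $O$ acts outside $T$, then $S_T(O\psi)\subseteq S_T(\psi)$.
\end{itemize}
By \emph{Schmidt weights} we mean the squared Schmidt coefficients.

\subsection{Paths in a plane}

\begin{lemma}\label{lem:plane}
Let $K$ be Hermitian. Any two states $x,y$ are joined by a path of states in $\operatorname{span}\{x,y\}$ along which $\avg K\leq k:=\max\{\avg K_x,\avg K_y\}$.
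\end{lemma}
\begin{proof}
We may assume that $x,y$ are linearly independent. Choose the phase of $y$ so that $\operatorname{Re}\bra x(K-k)\ket y\leq0$. For $s\in[0,1]$, the vector $z_s=(1-s)x+sy$ is nonzero, and all three terms in the expansion of $\bra{z_s}(K-k)\ket{z_s}$ are nonpositive. Normalizing $z_s$ gives the path.
\end{proof}

\section{Theorems and proofs}

\subsection{Invariance of energy barriers: Proof of Theorem~\ref{thm:inv}}

Let $d_k$ be the local dimensions and $D_k=\min\{D,\,d_1\cdots d_k,\,d_{k+1}\cdots d_N\}$ for $0\leq k\leq N$. Then $D_k\leq d_kD_{k-1}$ and $D_{k-1}\leq d_kD_k$. A canonical representation with center $c$ consists of isometries $A_k:\CC^{D_k}\to\CC^{D_{k-1}}\otimes\CC^{d_k}$ for $k<c$, isometries of the mirrored shape for $k>c$, and a unit vector $A_c\in\CC^{D_{c-1}}\otimes\CC^{d_c}\otimes\CC^{D_c}$. A sequential circuit consists of a unitary completion of each $A_k$.

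\begin{lemma}\label{lem:top}
Let $f$ be a continuous surjection between compact metric spaces, with connected fibers. Then the preimage of a closed connected set $C$ is connected.
\end{lemma}
\begin{proof}
Suppose that $f^{-1}(C)$ splits into two disjoint nonempty compact sets. Each fiber over $C$ lies in one of them. Their images then split $C$ into two disjoint nonempty compact sets, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inv}]
Fix $\psi\in\V_D$. We show that $\Psi^{-1}(\psi)$ is nonempty and connected. For $k<c$, define isometries $V_0=1$ and $V_k=(V_{k-1}\otimes1)A_k$. Let $Y_k$ be the compact set of tuples $(A_1,\dots,A_k)$ for which the range of $V_k$ contains $S_{[1,k]}(\psi)$, with $Y_0$ a point. For such a tuple, $\psi\in\operatorname{ran}V_{k-1}\otimes\Hs_{[k,N]}$, so forgetting $A_k$ maps $Y_k$ to $Y_{k-1}$.

Over a point of $Y_{k-1}$, (F1) gives $S_{[1,k]}(\psi)\subseteq\operatorname{ran}(V_{k-1}\otimes1)$. The admissible $A_k$ are therefore the isometries whose range contains $Z=(V_{k-1}\otimes1)^\dagger S_{[1,k]}(\psi)$. They exist because $\dim Z\leq D_k\leq d_kD_{k-1}$. They form one orbit of the connected group $\mathcal U(Z^\perp)\times\mathcal U(D_k)$. By Lemma~\ref{lem:top} and induction, $Y_{c-1}$ is nonempty and connected. The same argument applies to the right of $c$.

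Once both sides are chosen, $A_c$ is determined up to a phase. The unitary completions of an isometry form a copy of a unitary group, which is connected. Two more uses of Lemma~\ref{lem:top} show that $\Psi^{-1}(\psi)$ is connected, for tensors and for gates. The homogeneous form of Ref.~\cite{Zhang} fixes the outermost square isometries to be identities, and the same induction applies starting after them.

By Lemma~\ref{lem:top}, the preimage of each connected component of $\{\En\leq E\}$ is connected. Since continuous images of connected sets are connected, $\Psi$ induces a bijection of components. Identifying states with projectors, both sublevel sets are semialgebraic. Connected components of semialgebraic sets are path connected~\cite{BCR}, which proves the first claim. Finally, in either space the depth of a point of energy $e$ is the infimum of $E-e$ over the levels $E\geq e$ at which its path component contains an energy below $e$. The two depths therefore agree.
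\end{proof}

\subsection{Random truncation and block replacement}

In this subsection the sites may be the vertices of any tree, with its edges as bonds. Fix $1\leq\chi<D$ and $\theta=\chi/D$.

\begin{lemma}\label{lem:drop}
Let $K=H+\lambda(1-\proj{\psi})$, where $\psi$ is a state and $\lambda\geq0$. Let $\phi=\sum_{i=1}^D\phi_i$ be a Schmidt decomposition of a state at a bond $b$, padded with zero terms if necessary. There is a set $I$ of $D-\chi$ indices such that $\phi_I=\sum_{i\in I}\phi_i$ is nonzero and
\[
\bra{\phi_I}K\ket{\phi_I}/\|\phi_I\|^2\leq\avg K_\phi+(J+\lambda)\theta .
\]
\end{lemma}
\begin{proof}
Put $\sigma=\sum_i\proj{\phi_i}$. The Cauchy--Schwarz inequality gives $\proj\phi\leq D\sigma$, so
\[
\tau=\frac{D\sigma-\proj\phi}{D-1}
\]
is a density matrix. On each side of $b$, the reduced states of $\sigma$ and $\phi$ agree, and hence so do those of $\tau$ and $\phi$. Terms not crossing $b$ thus have the same expectation in $\tau$ and $\phi$. The rest of $K$ lies between $0$ and $J+\lambda$. Therefore $\trace K\tau\leq\avg K_\phi+J+\lambda$.

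Choose $I$ uniformly among the sets of size $D-\chi$. It contains a given index with probability $1-\theta$, and two given indices with probability $(1-\theta)(1-\frac{\chi}{D-1})$. Hence
\begin{equation}
\frac{\mathbb E\,\proj{\phi_I}}{1-\theta}
=\Big(1-\frac{\chi}{D-1}\Big)\proj\phi+\frac{\chi}{D-1}\,\sigma
=(1-\theta)\proj\phi+\theta\tau .
\end{equation}
The right side has trace one, and its expectation of $K$ is at most $\avg K_\phi+(J+\lambda)\theta$. The left side is then a convex combination of the normalized nonzero $\phi_I$, so one of them satisfies the bound.
\end{proof}

A \emph{block} $B$ is a connected set of sites. Let $q_B$ be the number of its boundary bonds. Let $H_B$ be the sum of the terms supported in $B$, and $H_{\partial B}$ the sum of those crossing at least one boundary bond. Thus $0\leq H_{\partial B}\leq q_BJ$. Let $e_B$ be the minimum of $\avg{H_B}$ over states on $B$ with rank at most $\chi$ at every internal bond, and fix a minimizer $\varphi_B$. Define the gain
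\begin{equation}
g_B(\psi)=\avg{H_B+H_{\partial B}}_\psi-e_B-q_BJ .
\end{equation}

\begin{lemma}\label{lem:sum}
If a state $\phi$ of the whole system has rank at most $\chi$ at the internal bonds of $B$, then $e_B\leq\avg{H_B}_\phi$. For every state $\psi$ and every partition into at most $M$ blocks,
\begin{equation}\label{eq:sum}
\sum_Bg_B(\psi)\geq\En(\psi)-\sum_Be_B-2J(M-1),\qquad\sum_Be_B\leq E_\chi .
\end{equation}
\end{lemma}
\begin{proof}
Measure the sites outside $B$ in a product basis. No outcome increases a Schmidt rank. The reduced state of $\phi$ on $B$ is thus a mixture of states admissible in the definition of $e_B$, which proves the first claim. Apply it to a minimizer in $\V_\chi$ and use $\sum_BH_B\leq H$ to obtain $\sum_Be_B\leq E_\chi$. Finally, every term is nonnegative and occurs in some $H_B$ or $H_{\partial B}$, while $\sum_Bq_B\leq2(M-1)$.
\end{proof}

\begin{lemma}\label{lem:block}
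Let $\psi\in\V_D$, let $B$ have $m$ internal bonds, and suppose $0\leq\lambda\leq g_B(\psi)$. Let $T_1,\dots,T_{q_B}$ be the components of the complement of $B$. There is a state $\eta=\varphi_B\otimes\bigotimes_is_i$, with $s_i\in S_{T_i}(\psi)$, such that $\En(\eta)\leq\En(\psi)-g_B(\psi)$. Moreover, $\psi$ and $\eta$ are joined by a path in $\V_D$ all of whose states $\phi$ satisfy
\begin{equation}\label{eq:path}
\En(\phi)+\lambda\dist(\psi,\phi)^2\leq\En(\psi)+(J+\lambda)m\theta .
\end{equation}
\end{lemma}
\begin{proof}
\emph{The endpoint.} Take the tensor product of $\proj{\varphi_B}$ with the reduced states of $\psi$ on the $T_i$. Every term outside $H_B+H_{\partial B}$ is supported in a single $T_i$ and keeps its expectation. This product therefore has energy at most
\[
\En(\psi)-\avg{H_B+H_{\partial B}}_\psi+e_B+q_BJ=\En(\psi)-g_B(\psi).
\]
It is a mixture of states of the stated form, so one of them, $\eta$, obeys the same bound.

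Both $\psi$ and $\eta$ lie in $W=\Hs_B\otimes\bigotimes_iS_{T_i}(\psi)$. A bond not internal to $B$ has one side contained in some $T_i$. By (F1), every vector in $W$ has rank at most $D$ at such a bond.

\emph{Making room.} The left side of Eq.~\eqref{eq:path} is $\avg K_\phi$ for $K=H+\lambda(1-\proj\psi)$, and $\avg K_\psi=\En(\psi)$. Keep $K$ fixed. Starting from $\psi$, apply Lemma~\ref{lem:drop} at each internal bond in turn, and join consecutive states by Lemma~\ref{lem:plane}. Each step raises the bound on $\avg K$ by $(J+\lambda)\theta$.

During the step at bond $b$, every vector has the form $\sum_iz_i\phi_i$, where $\phi=\sum_i\phi_i$ is the state at the start of the step. Such a vector can be obtained from $\phi$ by an operator acting on either one of the two sides of $b$. For any other bond, the side not containing $b$ lies within one side of $b$. By (F2), the support on that side does not grow. The rank at $b$ does not grow either. So the path stays in $W$ and in $\V_D$, and ranks already reduced remain reduced. After $m$ steps we reach a state $\tilde\psi\in W$ with rank at most $D-\chi$ at every internal bond.

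\emph{Replacing the block.} The state $\eta$ has rank at most $\chi$ at the internal bonds. Every combination of $\tilde\psi$ and $\eta$ thus has rank at most $D$ there. It also has rank at most $D$ elsewhere, since it lies in $W$. Finally, $\avg K_\eta\leq\En(\psi)-g_B(\psi)+\lambda\leq\En(\psi)$. Lemma~\ref{lem:plane} now joins $\tilde\psi$ to $\eta$ subject to Eq.~\eqref{eq:path}.
\end{proof}

\subsection{Width and depth: Proof of Theorem~\ref{thm:main}}

For an integer $\ell\geq1$, the \emph{$\ell$-partition} of the chain consists of $\lceil N/\ell\rceil$ consecutive intervals, each with at most $\ell-1$ internal bonds.

\begin{proof}[Proof of part (a)]
Put $X=\varepsilon N$, $M=\lceil X/(3J)\rceil$ and $\lambda=X/(3M)$. If $M=1$, then $\lambda=X/3$. If $M\geq2$, then $\lambda>J(M-1)/M\geq J/2$. In both cases $\lambda\geq\frac13\min\{J,X\}$.

The $\ell$-partition with $\ell=\lceil N/M\rceil$ has at most $M$ blocks, each with $m\leq N/M\leq3J/\varepsilon$ internal bonds. By Eq.~\eqref{eq:sum}, the gains sum to at least $X-2J(M-1)>X/3$. Hence some block has $g_B(\psi)\geq\lambda$. Also,
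\[
\frac{(J+\lambda)m}{\lambda}\leq\Big(\frac{3JM}{X}+1\Big)\frac NM\leq\frac{6J}{\varepsilon}.
\]
Along the path of Lemma~\ref{lem:block} we therefore have
\[
\En(\psi)-\En(\phi)\geq\lambda\big[\dist(\psi,\phi)^2-6J\theta/\varepsilon\big].
\]
If the path contains a state at distance $r$ from $\psi$, that state satisfies Eq.~\eqref{eq:gain}. Otherwise, by continuity, the endpoint $\eta$ lies within distance $r$. It gains at least $\lambda$, and so it satisfies Eq.~\eqref{eq:gain}.
\end{proof}

\begin{proof}[Proof of part (b)]
Fix the $\ell$-partition. As long as some block has positive gain in the current state, replace it using Lemma~\ref{lem:block} with $\lambda=0$. Each replacement ends below its starting energy and exceeds that energy by at most $(\ell-1)J\theta$ on the way.

After $B$ is replaced, $\varphi_B$ is a tensor factor of the state. When another block is replaced later, $B$ lies in one of its sets $T_i$, and every vector in $S_{T_i}$ has the factor $\varphi_B$. The factor therefore persists. A state with this factor has $g_B\leq0$, so no block is replaced twice. When the process stops, all gains are nonpositive, and Eq.~\eqref{eq:sum} gives the stated final energy.
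\end{proof}

\begin{proof}[Proof of part (c)]
Let $\phi$ minimize $\En$ on $\V_D$. Put $\mathcal L_i=S_{[1,i]}(\phi)$ and $\mathcal R_i=S_{[i+1,N]}(\psi)$, with $\mathcal L_0=\mathcal R_N=\CC$, and let $W_i=\mathcal L_{i-1}\otimes\Hs_i\otimes\mathcal R_i$. By (F1), every state in $W_i$ belongs to $\V_D$, and $\mathcal L_i\otimes\mathcal R_i\subseteq W_i\cap W_{i+1}$. Also $\psi\in W_1$ and $\phi\in W_N$.

For $1\leq i<N$, let $\omega$ be the product of the reduced states of $\phi$ on $[1,i]$ and of $\psi$ on $[i+1,N]$. Define $\omega'$ with $\phi$ and $\psi$ exchanged. Then
\[
\trace H\omega+\trace H\omega'\leq\En(\phi)+\En(\psi)+2J .
\]
Since $\omega'$ is a mixture of states in $\V_D$, we have $\trace H\omega'\geq\En(\phi)$. Hence some state $\xi_i\in\mathcal L_i\otimes\mathcal R_i$ has energy at most $\En(\psi)+2J$. Consecutive members of the sequence $\psi,\xi_1,\dots,\xi_{N-1},\phi$ lie in a common $W_i$. Lemma~\ref{lem:plane} with $K=H$ joins them.
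\end{proof}

The width bound in Eq.~\eqref{eq:main} follows from (a) and the fact that $\psi$ is not a global minimizer. The three depth bounds follow from (c), from (b) with $\ell=N$, and from (b) with $\ell=\lfloor2J/\varepsilon\rfloor+1$. In the last case, $2J(\lceil N/\ell\rceil-1)<2JN/\ell<\varepsilon N$, so the final energy is below $\En(\psi)$. This proves Theorem~\ref{thm:main}.

For a tree of maximal degree $z\geq2$, only the partition changes. Root the tree at a leaf, and repeatedly remove the subtree of a lowest vertex whose subtree has at least $\ell$ sites. Each removed block has between $\ell$ and $1+(z-1)(\ell-1)$ sites, and any remainder has fewer than $\ell$. There are thus at most $\lceil N/\ell\rceil$ blocks, each with at most $(z-1)(\ell-1)$ internal bonds. The proofs of (a) and (b) then apply with $(z-1)\theta$ in place of $\theta$.

\subsection{Concentration: Proof of Corollary~\ref{cor}}

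\begin{proof}
Part (a) is the width bound in Eq.~\eqref{eq:main}.

For (b), take $\chi=\lfloor\sqrt D\rfloor$ and $\ell=2\lfloor\frac12\log_dD\rfloor+1\geq\frac12\log_dD$. Every state on at most $\ell$ sites has ranks at most $d^{\lfloor\ell/2\rfloor}\leq\chi$. The product of ground states of the $H_B$ over the $\ell$-partition therefore lies in $\V_\chi$. Its energy is at most $E_0+JN/\ell$. Now apply (a).

For (c), take $J=1$. We use two known results.

First, under the stated assumptions and for each $\alpha\in(0,1)$, the Schmidt weights $p_1\geq p_2\geq\cdots$ of the ground state at any bond satisfy $\sum_ip_i^\alpha\leq C_\alpha$, where $C_\alpha$ depends only on $\alpha,d,\gamma$~\cite{Huang}. This gives $p_\chi\leq(C_\alpha/\chi)^{1/\alpha}$, and hence
\[
\sum_{i>\chi}p_i\leq C_\alpha p_\chi^{1-\alpha}\leq C_\alpha^{1/\alpha}\chi^{-(1-\alpha)/\alpha}=:\delta(\chi).
\]
Second, for any state and any $m$ bonds, there is a vector of rank at most $\chi$ at those bonds whose squared norm distance from the state is at most the sum of the $m$ discarded weights~\cite{Oseledets}.

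Write $\En(\psi)-E_0=2\varepsilon N$, where we may assume $0<\varepsilon\leq1/2$. Choose $\alpha$ with $3\alpha/(1-\alpha)=a$. There is then an integer $1\leq\chi\leq C'\varepsilon^{-a}$ with $\delta(\chi)\leq\varepsilon^3/3$, where $C'=C'(a,d,\gamma)$.

Consider a block with $m\leq3/\varepsilon$ internal bonds. The second result gives a state with rank at most $\chi$ at these bonds and at distance at most $\sqrt{m\delta(\chi)}\leq\varepsilon$ from the ground state. Since $\dist$ is the trace distance and $0\leq H_B\leq m$, Lemma~\ref{lem:sum} shows that $e_B$ exceeds the ground-state expectation of $H_B$ by at most $m\varepsilon$. Every partition into such blocks thus has $\sum_Be_B\leq E_0+\varepsilon N$.

The proof of Theorem~\ref{thm:main}(a) uses $E_\chi$ only as an upper bound on $\sum_Be_B$ for a partition of this kind. We may therefore run it with $E_0+\varepsilon N$ in place of $E_\chi$. If $\chi<D$, it yields $\varepsilon r^2\leq6\chi/D$. If $\chi\geq D$, this inequality is trivial. Hence $\varepsilon^{1+a}\leq6C'/(r^2D)$, which proves (c).
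\end{proof}

It remains to check the claims about descent with step $r$. The energies $\En(\psi_k)$ are nonincreasing, and they converge to $\En(\psi_*)$ for any accumulation point $\psi_*$. Let $\phi\in\V_D$ satisfy $\dist(\phi,\psi_*)<r$. Then $\phi$ lies in the ball around some $\psi_k$, so $\En(\phi)\geq\En(\psi_{k+1})\geq\En(\psi_*)$. Thus $\psi_*$ is an $r$-local minimum, and Eq.~\eqref{eq:P} follows.

While the excess $X=\En(\psi_k)-E_\chi$ is at least $12JN\theta/r^2$, Eq.~\eqref{eq:gain} lowers it by at least $(r^2/6)\min\{J,X\}$ per step. The excess therefore falls linearly until it is below $J$, and geometrically afterwards. Since $12JN\theta/r^2\geq J/D$, at most $6r^{-2}(X_0/J+\ln D)+2$ steps are needed.

\section{Extremal examples}

\subsection{Competing entangled chains: Proof of Theorem~\ref{thm:sharp}(a)}

Give each interior site the space $(\CC^D\otimes\CC^D)\oplus(\CC^\chi\otimes\CC^\chi)$, with one register facing each neighbor. Give each end site the space $\CC^D\oplus\CC^\chi$. Let $\Pi_b^D$ project onto the states in which both sites of bond $b$ are in the first summand and their facing registers are in the state $D^{-1/2}\sum_i\ket{ii}$. Define $\Pi^\chi_b$ in the same way for the second summand. For $0<\kappa\leq1/2$, set
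\[
H=\sum_b\big[1-\Pi_b^D-(1+\kappa)\Pi_b^\chi\big].
\]
We omit the constant that would make the terms nonnegative. Equation~\eqref{eq:J} holds with $J=1+\kappa$.

The unique state $\Omega$ fixed by all $\Pi_b^D$ lies in $\V_D$ and has energy $0$. The state fixed by all $\Pi_b^\chi$ lies in $\V_\chi$ and is a ground state, with energy $-\kappa(N-1)$. Thus $\Omega$ has $\varepsilon=\kappa(N-1)/N$. As $\kappa$ varies, $\varepsilon/J$ covers $(0,1/6]$, and rescaling $H$ gives any $J$.

For $\phi\in\V_D$, put $x_b=\avg{\Pi_b^\chi}_\phi$, $y_b=\avg{\Pi^D_b}_\phi$ and $u_b=1-x_b-y_b\geq0$. Then $\En(\phi)=\sum_b(u_b-\kappa x_b)$.

\emph{The rank constraint.} The vector $\xi=(\Pi_b^D+\Pi_b^\chi)\phi$ satisfies $\|\phi-\xi\|^2=u_b$. Its two summands have orthogonal supports on both sides of $b$. Its Schmidt weights are therefore those of $\Pi_b^D\phi$, each at most $y_b/D$, together with those of $\Pi_b^\chi\phi$, each at most $x_b/\chi$. Suppose that $k$ of the $D$ largest weights are of the second kind. Since $\phi$ has rank at most $D$, the Eckart--Young theorem gives
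\[
u_b\geq\frac kD\,y_b+\max\Big\{0,1-\frac k\chi\Big\}x_b\geq\min\{x_b,\theta y_b\}.
\]
If $u_b\geq\theta y_b$, then $u_b\geq\theta(1-x_b)/(1+\theta)$. Consequently,
\begin{equation}\label{eq:rank}
u_b\geq\min\{x_b,\theta/4\}\qquad\text{whenever }x_b\leq1/2 .
\end{equation}

\emph{Domain walls.} For adjacent bonds $b,b'$ we have $\Pi_b^\chi\Pi_{b'}^D=0$. Hence $x_b+y_{b'}\leq1$, that is,
\begin{equation}\label{eq:wall}
x_b-x_{b'}\leq u_{b'} .
\end{equation}

\emph{Width.} Let $x_*=\min\{1/2,\theta/(8\kappa)\}$, so that $x_*\geq\theta/4$. If all $x_b\leq x_*$, then $\kappa x_b\leq\min\{x_b/2,\theta/8\}\leq u_b/2$ by Eq.~\eqref{eq:rank}. Thus
\begin{equation}\label{eq:low}
\En(\phi)\geq\frac12\sum_bu_b\geq0\qquad\text{whenever }\max_bx_b\leq x_* .
\end{equation}
Zero energy in this region forces $u_b=x_b=0$ for all $b$, and hence $\phi=\Omega$. Since $\Pi_b^\chi\Omega=0$, we have $x_b\leq\dist(\Omega,\phi)^2$. So $\Omega$ is a strict local minimum with $R(\Omega)^2\geq x_*$.

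\emph{Depth.} Every path from $\Omega$ to negative energy contains a state with $\max_bx_b=x_*$. If all $x_b\geq x_*/2$ in this state, Eq.~\eqref{eq:rank} gives $u_b\geq\theta/8$ at every bond. Otherwise, sum Eq.~\eqref{eq:wall} from a bond with $x_b=x_*$ to one with $x_b<x_*/2$. This gives $\sum_bu_b\geq x_*/2$. By Eq.~\eqref{eq:low},
\[
\Delta(\Omega)\geq\min\Big\{\frac18,\ \frac{(N-1)\theta}{16},\ \frac{\theta}{32\kappa}\Big\}.
\]
Finally, $J\leq3/2$ and $\kappa\leq2\varepsilon$. Our lower bounds are therefore at least $1/144$ and $1/288$ of the respective bounds in Eq.~\eqref{eq:main}.\hfill$\square$

\subsection{Fixed local dimension: Proof of Theorem~\ref{thm:sharp}(b)}

We enforce a maximally entangled state through invariance under a few unitaries of the form $U\otimes U^*$, as in Ref.~\cite{AHL}. We use cyclic shifts as in Ref.~\cite{GH} and a Feynman--Kitaev clock~\cite{Kitaev}. A related recent construction appears in Ref.~\cite{Anshu}. All estimates needed here are proved below.

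\emph{One cell.} A cell has $L=3n$ sites. Each carries a qubit and a clock with the six basis symbols $\triangleleft,\triangleright,0,1,2,3$. The first $n$ qubits form a register $a_1,\dots,a_n$, and the last $n$ form a register $a_1',\dots,a_n'$. The middle $n$ qubits are \emph{flags}, which we ignore for now.

For $1\leq j<L$ and $k\in\{0,1,2,3\}$, define gates $G_{j,k}$ on qubits $j,j+1$ as follows. The gate $G_{j,1}$ is a swap when both qubits belong to the same one of the two registers. For $j\in\{1,2n+1\}$, the gates $G_{j,2}$ and $G_{j,3}$ are the Pauli operators $X$ and $Z$ on qubit $j$. All other gates are identities.

Put $F_k=G_{L-1,k}\cdots G_{1,k}$. Then $F_0=1$, $F_1$ applies the same cyclic shift to both registers, $F_2=X_{a_1}X_{a_1'}$, and $F_3=Z_{a_1}Z_{a_1'}$. All four fix
\[
v=\bigotimes_{i=1}^n\tfrac1{\sqrt2}(\ket{00}+\ket{11})_{a_ia_i'} .
\]

The \emph{legal} clock strings are $\ket{j,k}=\triangleleft^{\,j-1}\,k\,\triangleright^{\,L-j}$. Here and below, a symbol $k$ on site $1$ or $L$ is read as $0$. The legal strings are the $4L-6$ vertices of a graph made of four lanes, which join a common left vertex $o$ to a common right vertex $o'$.

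Give energy $1$ to each adjacent clock pair not of the form $(\triangleleft,\triangleleft)$, $(\triangleleft,k)$, $(k,\triangleright)$ or $(\triangleright,\triangleright)$. Also give energy $1$ to a first symbol outside $\{\triangleleft,0\}$ and to a last symbol outside $\{0,\triangleright\}$. Exactly the legal strings escape these penalties. Let $H_{\rm cell}$ be the sum of the penalties and of the two-site terms $Q_{j,k}^\dagger Q_{j,k}$, where
\[
Q_{j,k}=\bra{\triangleleft,k}_{j,j+1}\otimes1-\bra{k,\triangleright}_{j,j+1}\otimes G_{j,k}.
\]
Each $Q_{j,k}^\dagger Q_{j,k}$ has norm $2$. The legal subspace is invariant, and $H_{\rm cell}\geq1$ on its orthogonal complement. A legal vector $w=\sum_t\ket t\otimes w_t$ has energy
\[
e=\sum_{j,k}\|w_{(j+1,k)}-G_{j,k}w_{(j,k)}\|^2 .
\]
Let $U_t$ be the product of the gates along the lane from $o$ to $t$, with $U_o=U_{o'}=1$. The state $\Omega\propto\sum_t\ket t\otimes U_tv$ has zero energy.

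\emph{The gap.} Cauchy--Schwarz along a lane gives $\|w_t-U_tw_o\|\leq\sqrt{Le}$ and $\|w_{o'}-F_kw_o\|\leq\sqrt{Le}$. Comparing with lane $0$ yields $\|(1-F_k)w_o\|\leq2\sqrt{Le}$.

Let $P$ range over the $2n$ commuting operators $X_{a_i}X_{a_i'}$ and $Z_{a_i}Z_{a_i'}$. Each is a conjugate of $F_2$ or $F_3$ by a power of $F_1$, and so is a product of at most $2n$ factors $F_k^{\pm1}$. Thus $\|\frac12(1-P)w_o\|^2\leq4n^2Le$. Since $1-\proj v\leq\sum_P\frac12(1-P)$, we obtain
\[
\|w_o-\beta v\|^2\leq8n^3Le,\qquad\beta=\langle v|w_o\rangle .
\]
It follows that $\|w_t-\beta U_tv\|^2\leq2Le+16n^3Le\leq18n^3Le$ for each $t$. Summing over at most $4L$ vertices gives
\begin{equation}\label{eq:gap}
H_{\rm cell}\geq\gamma_n(1-\proj\Omega),\qquad\gamma_n=\frac1{648n^5}.
\end{equation}

\emph{The Schmidt weights.} Consider the bond $(j,j+1)$. For a vertex $t$ located at a site $\leq j$, the unitary $U_t$ acts on the left of the bond. For any other vertex, $F_kv=v$ shows that $U_tv$ is obtained from $v$ by inverting the gates between $t$ and $o'$. Those gates act on the right.

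So $\Omega$ is a sum of two parts, one proportional to $v$ acted on by a left isometry and the other to $v$ acted on by a right isometry, with a fixed clock string on the opposite side. Their squared norms are $p$ and $1-p$, where $p=(4j-3)/(4L-6)$. The clocks make their supports orthogonal on both sides. The Schmidt weights of $\Omega$ are therefore those of $v$ multiplied by $p$, together with those of $v$ multiplied by $1-p$.

In particular, all ranks are at most $2^{n+1}=D$. On the $n-1$ bonds between flags, $v$ has $2^n$ equal weights and $1/3<p<2/3$. There the rank is exactly $D$, and every nonzero weight is at least $1/(2D)$.

\emph{The Hamiltonian.} On each bond between flags, add a diagonal term with energy $0$ on $00$, energy $1$ on $01$ and $10$, and energy $-1$ on $11$. Let $H$ consist of $N/L$ uncoupled cells with these terms. After adding constants, Eq.~\eqref{eq:J} holds with $J=1+4\cdot2+2=11$.

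Let $\psi\in\V_D$ have the state $\Omega$ in each cell and all flags equal to $0$, so that $\En(\psi)=0$. The product state with clocks at $o$, register qubits $0$ and flags $1$ has energy $4-(n-1)$ per cell. Hence $\En(\psi)-E_1\geq N(n-5)/(3n)\geq N/6$.

\emph{The trap.} Let $\phi\in\V_D$ satisfy $\dist(\psi,\phi)^2\leq1/(16D)$. With a suitable phase, $\|\phi-\psi\|^2\leq2\dist(\psi,\phi)^2\leq1/(8D)$. At a bond between flags, write $\phi$ as a matrix with blocks $M_{00},M_{01},M_{10},M_{11}$, indexed by the two adjacent flags. The matrix of $\psi$ has only a $00$ block. By Weyl's inequality, the $D$th singular value of $M_{00}$ is at least $(2D)^{-1/2}-(8D)^{-1/2}=(8D)^{-1/2}$.

The whole matrix has rank at most $D$, so its rank equals that of $M_{00}$. This forces $M_{11}=M_{10}M_{00}^{+}M_{01}$, where $+$ denotes the pseudoinverse. Put $x=\|M_{11}\|_F^2$ and $u=\|M_{01}\|_F^2+\|M_{10}\|_F^2$. Then $u\leq\dist(\psi,\phi)^2\leq1/(16D)$, and
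\[
x\leq8D\,\|M_{10}\|_F^2\|M_{01}\|_F^2\leq2Du^2\leq u/8 .
\]
The flag energy $u-x$ is thus at least $(u+x)/2$, which is half the probability that these two flags differ from $00$.

Sum this estimate over the flag bonds and add Eq.~\eqref{eq:gap} for each cell. The projectors that appear commute, and their common kernel is spanned by $\psi$. Therefore
\[
\En(\phi)\geq\gamma_n\dist(\psi,\phi)^2\qquad\text{whenever }\phi\in\V_D\text{ and }\dist(\psi,\phi)^2\leq\frac1{16D}.
\]
So $\psi$ is a strict local minimum with $R(\psi)^2\geq1/(16D)$. Every path to lower energy crosses the boundary of this ball. Hence $\Delta(\psi)\geq\gamma_n/(16D)=1/(10368\,n^5D)$, and $n\leq\log_2D$ finishes the proof.\hfill$\square$

\end{document}
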